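# Span Boosting: Tight Limits on the Noise Tolerance of Greedy Convex Boosters with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several regularized variants of AdaBoost, among them AR-Boost, try to resist label noise by changing only the coefficients of the weak classifiers. We determine how much any such change can achieve. The data have margin $\gamma$, labels flip independently with probability $\eta$, and the weak learner maximizes the edge on the noisy distribution, breaking ties in a fixed order. For every differentiable convex loss whose weights vanish at large margins, we give the best worst-case error within a factor of two. This holds even if the coefficients are chosen with hindsight and the vote is replaced by any function of the selected classifiers. For the exponential and logistic losses with confidence-rated classifiers, our formula is exact. For the exponential loss it tends to $1/(2+2\kappa e^{1+\kappa})$ as $\gamma\to0$ and $\gamma\ln(1/\eta)\to\kappa$. This limiting lower bound also holds for decision stumps and, for stagewise boosters, on large samples. The formula further yields, for each $\gamma$, one convex loss whose limiting error is as small as desired at all noise rates bounded away from $\frac12$. Finally, we prove an error floor for log-concave example weights that are retuned in every round. That result uses a real-valued base class not closed under negation, and a weak learner that is optimal up to $\exp(-\Omega(\gamma^{-1/4}))$.

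## 1 Introduction

AdaBoost [1] builds an accurate vote from weak classifiers, but its accuracy can fall sharply when some training labels are wrong [2]. There are two places in the algorithm where one can intervene: (1) the coefficients given to the weak classifiers, and (2) the function that turns margins into example weights.

AR-Boost, due to Saha *et al.* [3], is an unusual intervention of the first kind. It is derived from a modified loss, but it keeps AdaBoost's exponential weights and adds a tuned constant to each coefficient. It therefore steps *past* the minimizer of the line search, and it accepts classifiers with weighted error above $\frac12$. Its authors report improved robustness to random label flips.

The standard impossibility theorem, due to Long and Servedio [4], concerns boosters that minimize or descend a convex loss. A booster that overshoots need do neither. Could some rule for the coefficients make boosting tolerant to noise, or at least raise the noise rate that it can bear?

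We answer this question for all rules at once. A *span booster* may reweight the data using any linear combination of the classifiers it has received, and may output any function of them. Our results concern worst-case data of margin $\gamma$, noise rate $\eta$, and a weak learner that maximizes the edge with fixed tie-breaking.

- **A tight formula.** For every convex loss whose weights vanish at large margins, no span booster improves on plain line search by more than a factor of two. For the exponential and logistic losses with confidence-rated classifiers, we find the optimal error exactly (Theorem 1). As $\gamma\to0$, constant error sets in at $\eta=e^{-\Theta(1/\gamma)}$ for the first loss, and at $\eta=\Theta(\gamma)$ for the second.
- **Stumps and samples.** These thresholds hold for decision stumps (Theorem 2). For stagewise boosters with exponential weights, including AR-Boost, the lower bound also holds on large i.i.d. samples with any tie-breaking (Theorem 3).
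- **A convex loss that works.** Weights that decay like $z^{-\delta}$ in the margin $z$ give limiting error at most $\delta\eta/(\gamma(1-2\eta))$, without knowledge of $\eta$ (Theorem 4). We do not bound the number of rounds.
- **Non-convex losses that fail.** Log-concave weights, such as those of BrownBoost and RobustBoost, have an error floor even if they are retuned in every round (Theorem 5). Here the base class is real-valued and not closed under negation, and the weak learner may be very slightly suboptimal.

Section 2 fixes notation and reviews earlier work. We define span boosting in Section 3 and analyze it in Section 4. Section 5 treats stumps and samples, Section 6 considers changes to the loss, and Section 7 concludes.

## 2 Background and Related Work

An *instance* consists of a distribution with finite support $X$, clean labels $c:X\to\{-1,1\}$, and a finite ordered set $H$ of base classifiers $h:X\to[-1,1]$. Except in Section 6.2, $H$ is closed under negation. The instance has *margin* $\gamma\in(0,1)$ if some convex combination $g$ of $H$ satisfies $c(x)g(x)\ge\gamma$ on $X$.

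The observed label $y$ is $c(x)$, flipped independently with probability $\eta\in(0,\frac12)$. We measure error against the clean labels, $\mathsf{err}(G)=\Pr[G(x)\ne c(x)]$, and set $\mathsf{sign}(0)=1$.

A *convex loss* is a convex, nonincreasing, continuously differentiable $\phi:\mathbb R\to\mathbb R$ with $\phi'(0)<0$. Its *weight function* is $w=-\phi'$. The exponential loss has $w(z)=e^{-z}$, and the logistic loss has $w(z)=1/(1+e^z)$. Following the gradient view of boosting [5], the *edge* of $h$ at $f$ is the rate at which adding $h$ lowers the risk $\mathsf E\,\phi(yf(x))$:

$$\mathsf{edge}(f,h)=\mathsf E[w(yf)\,yh]=\mathsf E[\psi(cf)\,ch],\qquad \psi(z)=(1-\eta)w(z)-\eta w(-z).\tag{1}$$

The *effective weight* $\psi$ is continuous and nonincreasing, and $\psi(0)>0$. It takes negative values whenever $w(\infty)=0$. For $\pm1$-valued classifiers, maximizing the edge is the same as minimizing the weighted error.

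Many variants of boosting alter only the coefficients. Examples are shrinkage [6], margin-maximizing steps [7], Wyner's doubled steps (see [8]), rescaling of the whole vote [9], and AR-Boost [3]. Such choices provably affect margins [10] and convergence rates [11].

The closest work to ours is that of Long and Servedio [4]. For each convex loss with $\phi(\infty)=0$ and each $\eta$, they construct separable data on which boosting misclassifies half of the clean examples. They treat the global minimizer, early stopping and $L_1$ regularization. We borrow their idea of setting "large-margin" points against "pullers". What we add is that the useful classifiers are never selected, whatever the coefficients, together with a matching upper bound at each $(\eta,\gamma)$.

Schapire and Freund [12, Sect. 12.3] give related examples for the exponential loss, including one with binary classifiers. Mansour *et al.* [13] show that the failure in [4] depends on the model class. Ben-David *et al.* [14] bound the error of convex surrogates under arbitrary label noise.

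When $\eta$ is known, the noise can be cancelled by correcting the updates or the loss [15,16,17]. The linear "unhinged" loss is unaffected by noise [18], but it can fail on separable data [19]. Kalai and Servedio [20] boost under noise using branching programs. MadaBoost [21] and SmoothBoost [22] cap the example weights, while BrownBoost [23] and RobustBoost [24] use non-convex losses that change over time.

## 3 Span Boosting

Algorithm 1 gives the booster complete control of the coefficients. Its choices may be randomized and may depend on the entire instance, including the clean labels.

**Algorithm 1.** Span boosting with loss $\phi$

> **for** $t=1,\dots,T$ **do**
>
> &emsp; choose any $f_{t-1}\in\mathrm{span}(h_1,\dots,h_{t-1})$ &emsp; {so $f_0=0$}
>
> &emsp; $h_t=$ the first $h\in H$ that maximizes $\mathsf{edge}(f_{t-1},h)$ &emsp; {weak learner}
>
> **end for**
>
> **output:** any function of $h_1(x),\dots,h_T(x)$

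A run is *stagewise* if $f_t=f_{t-1}+\alpha_th_t$ for real numbers $\alpha_t$, and its output is $\mathsf{sign}(f_T)$. The *line-search booster* chooses $\alpha_t$ to minimize the risk. AR-Boost is stagewise with the exponential loss, and adds $\frac12\ln\rho$ to the line-search step. Algorithm 1 also covers momentum, refitting with any penalty on the coefficients, and any stopping rule.

We study the best error that this freedom can guarantee:

$$\mathcal E(\phi,\eta,\gamma)=\sup_{\text{instances of margin }\gamma}\ \ \inf_{\text{runs}}\ \mathsf{err}(\text{output}).$$

### 3.1 Why Does Overshooting Not Help?

By (1), a point whose margin is too large has negative effective weight. A classifier is then penalized for being right on that point, and this can cancel its advantage on the points that still need it.

Our instances arrange an exact cancellation at one combination $f^\circ$ of uninformative classifiers, which we call *decoys*. Moving away from $f^\circ$ breaks the cancellation, but it gives some decoy an edge that is at least as large. The weak learner therefore returns a decoy wherever the booster goes.

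## 4 Analysis of Span Boosting

### 4.1 The Optimal Error

Call a pair $(s,t)$ *admissible* if $\psi(s)>0>\psi(t)$ and $s>\gamma t$. Such a pair has $0<s<t$. Define

$$\Lambda=\inf_{(s,t)\text{ admissible}}\ \frac{\psi(0)}{s-\gamma t}\left(\frac{t}{\psi(s)}+\frac{s}{|\psi(t)|}\right),\qquad \mathsf e=\frac1{2(1+\gamma\Lambda)},\tag{2}$$

with $\mathsf e=0$ if no pair is admissible. The upper bound rests on the following lemma.

**Lemma 1.** *Suppose that an instance has margin $\gamma$ and that every edge vanishes at $f\in\mathrm{span}(H)$. Then $\Pr[cf\le0]\le2\mathsf e$. If in addition*

$$w(z)+w(-z)\ge2w(0)\quad\text{for all }z,\tag{3}$$

*then some function of $f(x)$ has error at most $\mathsf e$.*

Appendix A contains the proof. The exponential and logistic losses both satisfy (3). To *recalibrate* $f$ means to predict the more likely noisy label on each level set of $f$. Since $\eta<\frac12$, this gives the function of $f(x)$ with the smallest clean error.

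**Theorem 1.** *Let $\phi$ be a convex loss for which $\psi$ takes a negative value.*

*(a) We have $\mathcal E(\phi,\eta,\gamma)\ge\mathsf e$.*

*(b) On every instance of margin $\gamma$, the line-search booster satisfies $\limsup_{T\to\infty}\mathsf{err}(\mathsf{sign}(f_T))\le2\mathsf e$.*

*(c) If (3) holds, recalibrating $f_T$ improves this bound to $\mathsf e$. Hence $\mathcal E(\phi,\eta,\gamma)=\mathsf e$.*

*Proof.* (a) Fix an admissible pair. Let $H=(a,-a,u,-u)$ on the following four points, where the masses are given up to normalization.

| Point | $c$ | $a$ | $u$ | Mass |
|---|---|---|---|---|
| large-margin point | $1$ | $1$ | $1$ | $s/\lvert\psi(t)\rvert$ |
| puller | $1$ | $s/t$ | $\gamma$ | $t/\psi(s)$ |
| two hidden points | $\pm1$ | $0$ | $\pm\gamma$ | $(s-\gamma t)/(2\gamma\psi(0))$ each |

The classifier $u$ has margin $\gamma$. At $f^\circ=ta$, the edge of $a$ is $-s+s=0$, and the edge of $u$ is $-s+\gamma t+(s-\gamma t)=0$. At $f=\beta a$, put

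$$A=\frac{s}{|\psi(t)|}\big(\psi(\beta)-\psi(t)\big),\qquad B=\frac{t}{\psi(s)}\big(\psi(\beta s/t)-\psi(s)\big).$$

The contribution of the hidden points does not depend on $\beta$. Hence

$$\mathsf{edge}(f,a)=A+(s/t)B,\qquad\mathsf{edge}(f,u)=A+\gamma B.$$

Monotonicity of $\psi$ gives $AB\ge0$, and $\gamma<s/t$. Thus $|\mathsf{edge}(f,u)|\le|\mathsf{edge}(f,a)|$ for every real $\beta$.

By induction, the weak learner returns only $\pm a$. Every output is then wrong on one of the two hidden points. Normalizing the masses and optimizing over $(s,t)$ gives (a).

(b, c) Since $\psi$ takes both signs, the risk tends to infinity with $\max_x|f(x)|$. The line searches therefore have minimizers, and the functions $f_T$ are bounded.

Let $f$ be an accumulation point. If some edge were positive at $f$, then by continuity every round starting near $f$ would lower the risk by a fixed amount. This cannot happen infinitely often. As $H=-H$, all edges vanish at $f$, and Lemma 1 applies.

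When $f_T$ is close enough to $f$, it is correct wherever $cf>0$, and its level sets refine those of $f$. These two facts give (b) and (c), respectively. □

The lower bound allows the booster to know the instance, whereas the upper bound uses only the noisy distribution. Under (3), plain line search followed by recalibration is thus as good in the worst case as the best coefficients chosen with hindsight.

### 4.2 The Exponential and Logistic Losses

**Corollary 1.**

*(a) For the exponential loss, if $\gamma\to0$ and $\gamma\ln(1/\eta)\to\kappa\in[0,\infty)$, then*

$$\mathcal E\to\frac1{2+2\kappa e^{1+\kappa}}.$$

*(b) For the exponential loss, if $\gamma$ is fixed and $\eta\to0$, then $\mathcal E=\eta^{\gamma/(1+\gamma)+o(1)}$.*

*(c) For the logistic loss, if $\gamma\to0$ and $\eta/\gamma\to\kappa\in(0,\infty)$, then $\mathcal E\to\kappa/(1+2\kappa)$.*

The calculations are in Appendix B.

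To interpret (b), suppose that an adversary chooses which $\eta$ fraction of the labels to flip. The vote $tg$ has exponential risk at most $e^{-\gamma t}+\eta e^t$, which equals $2\eta^{\gamma/(1+\gamma)}$ at $t=\ln(1/\eta)/(1+\gamma)$. Minimizing the risk therefore gives clean error $O(\eta^{\gamma/(1+\gamma)})$ even against this adversary. Random noise forces the same exponent, whatever the coefficients.

## 5 Span Boosting with Decision Stumps

### 5.1 A Boolean Instance

We now take Boolean features $x_i\in\{-1,1\}$, and let $H$ consist of the stumps $\pm x_i$. Let $\gamma=1/K$ for an integer $K$. Choose an odd integer $M\ge3$, an integer $J\ge1$ and a real $z>0$ such that

$$N:=K-M-J-1\ge1,\qquad\psi(z)>0>\psi(Mz).$$

Define

$$P=\left[1+\frac{\psi(0)}{N}\left(\frac M{\psi(z)}+\frac1{|\psi(Mz)|}\right)\right]^{-1}.\tag{4}$$

Choose also $\zeta_1,\dots,\zeta_J\ge0$ with $\psi(\zeta_j)>0$. The support is divided into cells, with the following masses up to normalization:

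- a large-margin cell, numbered $0$, with label $1$ and mass $1/|\psi(Mz)|$;
- puller cells $k=1,\dots,M$, each with label $1$ and mass $1/\psi(z)$;
- $J$ hidden cells, of which the $j$-th gives mass $N/(2J\psi(\pm\zeta_j))$ to the label $\pm1$.

If all $\zeta_j=0$, the hidden cells have total probability $P$.

*Decoys.* Let $V$ be the space of functions that are constant on each cell and whose value on cell $0$ is the sum of their values on the pullers. A basis of $V$ consists of the indicators of "cell $0$ or puller $k$" and the indicators of the hidden cells.

For each basis function $d$ there is a $d'\in V$ that vanishes where $d=1$ and equals $\pm1$ elsewhere. For the first kind of $d$, give the other $M-1$ pullers signs that sum to $0$. For the second kind, give the $M$ pullers signs that sum to $1$. Both are possible because $M$ is odd.

The decoy features are the functions $d\pm d'$. They are Boolean, they span $V$, and each basis function is the average of two of them. They and their negations come first in $H$.

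*Voters.* There are $2K$ further features, arranged in a cycle. Those that agree with $c$ form a uniformly random arc. Its length is $2K-J-1$ in cell $0$ and $K+1$ in every other cell.

The average of the voters has margin $(K-J-1)\gamma\ge\gamma$ in cell $0$, and margin $\gamma$ elsewhere. For each single voter $u$, these numbers are also the means of $cu$ given the cell and the label. There are at most $4K$ features in all.

Let $f^\circ\in V$ equal $Mz$ on cell $0$, $z$ on the pullers, and $\zeta_j$ on hidden cell $j$. Write $E(f)$ for the largest absolute edge of a decoy at $f$.

**Lemma 2.** *All edges vanish at $f^\circ$. For every $f\in V$ and every voter $u$,*

$$|\mathsf{edge}(f,u)|\le(1-\gamma)E(f).$$

*Proof.* We use the unnormalized masses. For $f\in V$, let $\Psi_0$, $\Psi_k$ and $\Psi_j^\pm$ denote mass times $\psi(cf)$ for cell $0$, puller $k$, and the two labels of hidden cell $j$.

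The basis functions have edges $\Psi_0+\Psi_k$ and $\Psi_j^+-\Psi_j^-$. A voter has edge

$$\gamma\Big[N\Psi_0+\sum_{k=1}^M(\Psi_0+\Psi_k)+\sum_{j=1}^J(\Psi_j^++\Psi_j^-)\Big].\tag{5}$$

At $f^\circ$ we have $\Psi_0=-1$, $\Psi_k=1$ and $\Psi_j^\pm=N/(2J)$, so all these edges vanish. For general $f\in V$, we may therefore replace each $\Psi$ by its change $\Delta$ from the value at $f^\circ$. Since basis functions are averages of decoys,

$$|\Delta_0+\Delta_k|\le E(f),\qquad|\Delta_j^+-\Delta_j^-|\le E(f).$$

The value of $f-f^\circ$ on cell $0$ is the sum of its values on the pullers. By monotonicity of $\psi$, some $k$ has $\Delta_0\Delta_k\ge0$, and so $|\Delta_0|\le E(f)$.

Monotonicity also gives $\Delta_j^+\Delta_j^-\le0$, and so $|\Delta_j^++\Delta_j^-|\le E(f)$. Thus (5) is at most $\gamma(N+M+J)E(f)=(1-\gamma)E(f)$ in absolute value. □

**Theorem 2.** *For any convex loss and parameters $K,M,J,z$ as above, there is an instance of margin $1/K$, with stumps on at most $4K$ Boolean features, on which every run of Algorithm 1 has error at least $P/2$.*

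*Proof.* Take all $\zeta_j=0$. By Lemma 2 and induction, only decoys and their negations are selected. The output is constant on each hidden cell, where the two labels are equally likely. □

For example, take the exponential loss with $K=100$, $J=1$ and $Mz=\ln\frac{1-\eta}\eta$. With $\eta=10^{-2}$ and $M=5$, the error exceeds $0.43$. With $\eta=10^{-6}$ and $M=13$, it still exceeds $0.34$.

### 5.2 What Happens on a Finite Sample?

Theorem 2 relies on an exact cancellation at $f^\circ$, and on the tie-breaking there. Sampling disturbs the cancellation, so a voter may be selected. For stagewise runs with the exponential loss, this happens too late to help.

**Lemma 3.** *Let $\hat L(f)$ be the exponential risk on a sample. Consider a stagewise run over $\pm1$-valued classifiers closed under negation, in which each $h_t$ has minimum weighted error. For arbitrary real coefficients, the sequence $\ell_t=\inf_\alpha\hat L(f_{t-1}+\alpha h_t)$ is nonincreasing.*

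*Proof.* If $h$ has weighted error $\varepsilon$ at $f$, then

$$\inf_\alpha\hat L(f+\alpha h)=2\hat L(f)\sqrt{\varepsilon(1-\varepsilon)}.$$

So $h_{t+1}$ minimizes this infimum over $H$ at $f=f_t$. The choice $h=h_t$ gives $\ell_t$, because $f_t$ lies on the line through $f_{t-1}$ in direction $h_t$. □

However far the booster overshoots, its vote is thus a function of risk at most $\ell_t$ plus a multiple of a single classifier, provided the infimum is attained.

**Theorem 3.** *Take the exponential loss, parameters $K,M,J,z$ as above, and $\epsilon>0$. There is an instance of margin $\gamma=1/K$, with stumps on at most $4K$ Boolean features, for which the following holds with probability tending to $1$ as $n\to\infty$. On $n$ i.i.d. noisy examples, every stagewise run that selects stumps of minimum weighted sample error satisfies*

$$\mathsf{err}(\mathsf{sign}(f_T))\ge\Big(1-\frac1J\Big)(1-\gamma)\frac P2-\epsilon,$$

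*simultaneously for all $T$, all real coefficients and all ways of breaking ties.*

*Proof.* Take $\zeta_j=j\zeta$ for a small $\zeta>0$. As $\zeta\to0$, each label of each hidden cell has probability tending to $P/(2J)$.

Call a hidden cell *lost* if the prediction on it is constant or equals a single stump. On a lost cell, the prediction errs either on all points of one label or on at least a fraction $(1-\gamma)/2$ of the cell. After fixing $\zeta$ small enough, it suffices to show that at least $J-1$ hidden cells are lost.

Let $L$ be the population risk. With probability tending to $1$, the frequency of every pair $(x,y)$ is within a factor $1\pm\delta$ of its probability, where $\delta>0$ is chosen below. On this event, for every $f$, the sample risk and all sample edges differ from their population values by at most $\delta L(f)$.

If no voter or negated voter has been selected by round $T$, then $f_T\in V$ and all hidden cells are lost. Otherwise, let $f\in V$ be the vote at which one is first selected. Lemma 2 gives

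$$E(f)-\delta L(f)\le(1-\gamma)E(f)+\delta L(f),\qquad\text{so}\qquad E(f)/L(f)\le2\delta/\gamma.$$

The function $\ln L$ is convex on $V$ and has the unique minimizer $f^\circ$. Its gradient is therefore bounded away from zero outside any neighborhood of $f^\circ$. The ratio $E/L$ is a norm of this gradient, because the decoys span $V$. Hence $L(f)\to L(f^\circ)$ as $\delta\to0$, uniformly over runs.

Every pair $(x,y)$ occurs in the sample, so the infima in Lemma 3 are attained. That lemma lets us write $f_T=f'+\alpha h_T$ with $\hat L(f')\le\hat L(f)$. Consequently,

$$L(f')\le\frac{1+\delta}{1-\delta}L(f).$$

All edges vanish at $f^\circ$, so it is the unique minimizer of the strictly convex function $L$ on the whole of $\mathrm{span}(H)$. For small enough $\delta$ we therefore have $\max_x|f'(x)-f^\circ(x)|<\zeta/2$.

On hidden cell $j$, the prediction is now $1$ if $|\alpha|\le\zeta_j-\zeta/2$, and it is $\mathsf{sign}(\alpha)h_T$ if $|\alpha|\ge\zeta_j+\zeta/2$. At most one $j$ satisfies neither condition. □

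The bound is simultaneous over runs, so it covers AR-Boost with $\rho$ and $T$ chosen by cross validation, even on clean validation data. Appendix B shows that, for suitable parameters, the bounds of Theorems 2 and 3 both tend to the limit in Corollary 1(a). The bound of Theorem 2 also attains the limit in Corollary 1(c).

## 6 Changing the Loss

### 6.1 Which Convex Losses Tolerate Noise?

Formula (2) involves only $\psi(0)$ and the values of $\psi$ within a factor $1/\gamma$ of the place where it changes sign. The error is small if $\psi$ stays near zero across that window. This suggests weights that decay very slowly.

**Theorem 4.**

*(a) For a convex loss, $\mathcal E(\phi,\eta,\gamma)=0$ holds for all $\gamma$ if and only if $w(\infty)/w(-\infty)=\eta/(1-\eta)$.*

*(b) Let $0<\delta\le1$ and $w(z)=(1+\max(z,0))^{-\delta}$. For every $\eta$ and every instance of margin $\gamma$, the line-search booster satisfies*

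$$\limsup_{T\to\infty}\mathsf{err}(\mathsf{sign}(f_T))\le\frac{\delta\eta}{\gamma(1-2\eta)}.$$

*(c) For given $\gamma$ and $0<\delta\le1$, there is a convex loss with $\phi(\infty)=0$ for which the same holds at every $\eta$, with $\delta$ in place of $\delta\eta$.*

*Proof.* (a) The condition says that $\psi(\infty)=0$. There are three cases.

If $\psi(\infty)<0$, a fixed pair $(s,t)$ is admissible for all small $\gamma$. Then $\Lambda$ stays bounded as $\gamma\to0$, and Theorem 1 gives $\mathcal E\ge\mathsf e\to\frac12$.

If $\psi(\infty)>0$, then $\psi$ is bounded. Put $p=\psi(\infty)/(4\psi(-\infty))$. Take two points with labels $1$ and $-1$ and masses $1-p$ and $p$. Let $H=(a,-a,u,-u)$ with $a\equiv1$ and $u=\gamma c$. The edge of $a$ is always at least $\psi(\infty)/2$, and the absolute edge of $u$ is at most $\gamma\psi(-\infty)$. For $\gamma\le2p$, only $a$ is selected, so the error is at least $p$.

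If $\psi(\infty)=0$, then $\psi$ is nonnegative, bounded and uniformly continuous, with modulus of continuity $\omega$, say. The largest edge is at least

$$\mathsf{edge}(f,g)\ge\gamma\psi(0)\Pr[cf\le0].$$

Given $\epsilon>0$, use a constant step $\alpha>0$ with $\omega(\alpha)<\gamma\psi(0)\epsilon$. If the error stayed above $\epsilon$, the risk would fall linearly in $T$. But its total decrease is at most $\int_0^{\alpha T}\psi=o(T)$.

(b) For an admissible pair we have $(1-\eta)w(t)<\eta$ and $w(s)\le(t/s)^\delta w(t)$. Hence

$$\psi(s)\le\eta\big((t/s)^\delta-1\big)\le\eta\delta\,t/s.$$

By (2), $\Lambda\ge(1-2\eta)/(\eta\delta)$, and Theorem 1(b) applies.

(c) Modify the weight in (b) beyond $\delta^{-1/\delta}/\gamma$, lowering it continuously and monotonically so that it reaches zero. Set $\phi(z)=\int_z^\infty w$.

If $\eta\ge\delta$, an admissible pair has $w(s)>\delta$, so $t<s/\gamma<\delta^{-1/\delta}/\gamma$. The proof of (b) is then unchanged. If $\eta<\delta$, then $|\psi(t)|\le\eta$ gives $\Lambda\ge(1-2\eta)/\delta$. □

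The "if" direction of (a) is a form of the known correction for a given noise rate [15,16,17]. Its converse says that a convex loss can be exactly tolerant, at all margins, to at most one noise rate.

Part (c) shows that the order of quantifiers in [4] is essential. Once the margin is fixed, a single loss from the class considered there has arbitrarily small error at all noise rates bounded away from $\frac12$. The margins at which $\psi$ changes sign grow exponentially in $1/\delta$, and we claim no polynomial running time.

### 6.2 Does Giving Up Convexity Help?

A *log-concave booster* runs Algorithm 1, but may choose a new log-concave function $w:\mathbb R\to[0,\infty)$ in each round. This function need not be monotone, so the loss need not be convex. Exponential and logistic weights have this form. So do the capped exponentials of [21,22] and the Gaussian weights of [23,24], for all values of their parameters.

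Call a weak learner *$\tau$-accurate* if the edge of its output is always within $\tau\,\mathsf E[w(yf)]$ of the largest edge in $H$.

**Theorem 5.** *For every $\eta\in(0,\frac12)$ there are $\epsilon,b>0$ with the following property. For arbitrarily small $\gamma$, there is an instance of margin $\gamma$ with $H=\{a,-a,u\}$, and an $\exp(-b\gamma^{-1/4})$-accurate weak learner, against which every log-concave booster has error at least $\epsilon$.*

Appendix C contains the proof. The inaccuracy of the weak learner is not itself the obstacle. With a $\tau$-accurate weak learner and a loss satisfying $\psi(\infty)=0$, the argument for Theorem 4(a) reaches error $O(\tau/\gamma)$. Here this tends to zero with $\gamma$.

## 7 Conclusion

We determined the worst-case noise tolerance of greedy convex boosting when the coefficients are unrestricted. The answer is exact for the exponential and logistic losses with confidence-rated classifiers, and tight within a factor of two for every convex loss with vanishing weights. With exponential weights, no amount of shrinking, overshooting or refitting moves the threshold above $e^{-\Theta(1/\gamma)}$. Slowly decaying weights on well-classified examples do give tolerance, and they do so without giving up convexity.

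These are worst-case results, and they are consistent with the benchmark gains reported for AR-Boost [3]. They do not cover example weights that depend on more than the current margin. It remains open whether the loss in Theorem 4(b) can be boosted in polynomially many rounds, and what replaces (2) in the multiclass setting.

## Appendix

### A Proof of Lemma 1

The proof uses only that $\Lambda$ is at most the infimum in (2). If that infimum is infinite, apply the argument with arbitrarily large finite $\Lambda$.

Let $Z=c(x)f(x)$ and $\chi(z)=\min(\gamma\psi(z),\psi(z))$. The edges of $f$ and $g$ at $f$ both vanish, and $\gamma\le cg\le1$. Hence

$$\mathsf E[Z\psi(Z)]=0,\qquad\mathsf E[\chi(Z)]\le0.\tag{6}$$

Let $S=\{s>0:\psi(s)>0\}$, which is nonempty. Put

$$\mu=\frac{\mathsf e\Lambda}{\psi(0)},\qquad\nu_s=\frac{\mathsf e+\mu\gamma\psi(s)}{s\psi(s)},\qquad\nu=\inf_{s\in S}\nu_s\ge0,$$

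and define $F(z)=\mathsf e+\mu\chi(z)-\nu z\psi(z)$. By (6), $\mathsf E\,F(Z)\le\mathsf e$. For $z\le0$ we have

$$F(z)\ge F(0)=\mathsf e(1+\gamma\Lambda)=\tfrac12.$$

We claim that $F\ge0$ everywhere. For $z>0$ with $\psi(z)\ge0$, this follows from the definition of $\nu$. If $\psi(t)<0$, then for every $s\in S$,

$$\frac{s}{|\psi(t)|}\Big(\mathsf e-\mu|\psi(t)|+\nu_st|\psi(t)|\Big)=\mathsf e\Big(\frac t{\psi(s)}+\frac s{|\psi(t)|}\Big)-\mu(s-\gamma t)\ge0.$$

The inequality is immediate if $s\le\gamma t$, and follows from (2) otherwise. Taking the infimum over $s$ in the bracket on the left gives $F(t)\ge0$. It follows that $\frac12\Pr[Z\le0]\le\mathsf E\,F(Z)\le\mathsf e$.

Now assume (3), which is equivalent to $\psi(z)+\psi(-z)\ge2\psi(0)$. We show that $F(z)+F(-z)\ge1$ for all $z>0$. If $\psi(z)\ge0$, then

$$F(z)+F(-z)=2\mathsf e+\mu\gamma\big(\psi(z)+\psi(-z)\big)+\nu z\big(\psi(-z)-\psi(z)\big)\ge2F(0)=1.$$

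If $\psi(z)<0$, every $s\in S$ has $s<z$ and $\psi(-z)\ge\psi(-s)\ge\psi(s)$. Therefore

$$\mathsf e+\mu\gamma\psi(-z)+\nu_sz\psi(-z)\ge2\mathsf e+\mu\gamma\big(\psi(-s)+\psi(s)\big)\ge1.$$

Taking the infimum over $s$ gives $F(-z)\ge1$, and $F(z)\ge0$ was shown above.

Write $p(z)=\Pr[Z=z]$. On each set $\{|f|=z\}$ with $z>0$, predict the better of $\pm\mathsf{sign}(f)$. On $\{f=0\}$, predict the better constant. The error is at most

$$\tfrac12p(0)+\sum_{z>0}\min\big(p(z),p(-z)\big)\le\mathsf E\,F(Z)\le\mathsf e.\qquad\square$$

### B Proof of Corollary 1

Theorem 1 gives $\mathcal E=1/(2+2\gamma\Lambda)$ for both losses. Theorem 2 with $K=\lfloor1/\gamma\rfloor$ gives $\mathcal E\ge P/2$. For (a) and (c), we bound $\gamma\Lambda$ from below and choose parameters for which $1/P-1$ tends to that bound. We take $J=\lceil\sqrt K\rceil$, so the extra factors in Theorem 3 tend to $1$.

**(a)** Let $t_0=\ln\frac{1-\eta}\eta$, so that $\gamma t_0\to\kappa$, and put $z=t_0/M$. Direct calculation gives

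$$|\psi(t_0)|=\psi(0),\qquad\psi(z)/\psi(0)=\cosh z-\coth(t_0/2)\sinh z.$$

If $\kappa=0$, take odd $M\sim\sqrt{(1+t_0)/\gamma}$. Then $z$, $z/t_0$ and $\gamma M$ all tend to zero. Since $\coth(t_0/2)\le1+2/t_0$, we get $\psi(z)/\psi(0)\to1$ and $P\to1$. As $\mathcal E\le\frac12$, this settles the case.

If $\kappa>0$, take odd $M$ with $\gamma M\to\kappa/(1+\kappa)$. Then $z\to1+\kappa$, $\gamma N\to1/(1+\kappa)$ and $\psi(z)/\psi(0)\to e^{-1-\kappa}$. By (4), $1/P-1\to\kappa e^{1+\kappa}$.

For the converse, fix $0<\kappa'<\kappa$. Note that $\psi(0)\to1$, $\psi(s)\le e^{-s}$ and $|\psi(t)|\le\eta e^t$. Consider $\gamma$ times the expression minimized in (2), and put $x=\gamma t$.

- If $x\le\kappa'$, it is at least $\gamma\psi(0)e^{-\kappa'/\gamma}/\eta$, which tends to infinity.
- If $x>\kappa'$, it is at least $\psi(0)\,xe^s/(s-x)\ge\psi(0)\,xe^{1+x}$.

Letting $\kappa'\to\kappa$ gives $\liminf\gamma\Lambda\ge\kappa e^{1+\kappa}$.

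**(b)** Admissible pairs have $t>s>s-\gamma t>0$. The expression minimized in (2) is therefore at least

$$\psi(0)\big(e^{\gamma t}+e^{-t}/\eta\big)\ge\psi(0)\,\eta^{-\gamma/(1+\gamma)}.$$

For $t=\ln(1/\eta)/(1+\gamma)$ and $s=\gamma t+1$, both $\psi(s)$ and $-\psi(t)$ are $\Theta(\eta^{\gamma/(1+\gamma)})$. This matches the lower bound up to a factor $O(\ln(1/\eta))$.

**(c)** Here $\psi(z)=1/(1+e^z)-\eta$. Since $|\psi(t)|\le\eta$ for admissible pairs,

$$\gamma\Lambda\ge\gamma\psi(0)/\eta\to1/(2\kappa).$$

Take $z=1$ and odd $M\sim2\ln(1/\eta)$. Then $|\psi(M)|\sim\eta$ and $\gamma M\to0$, so $1/P-1\to1/(2\kappa)$. □

### C Proof of Theorem 5

Put

$$r=\tfrac12\ln\tfrac{1-\eta}\eta,\qquad q=1-\eta-\eta e^r\in(0,1),\qquad\xi(x)=\exp\big(-r(x^{-1/2}-1)/2\big).$$

Choose $\theta\in(0,\frac12]$ so small that

$$4\xi(x)\le q\,x^5\exp(-rx^{-1/2}/4)\qquad\text{for }0<x\le\theta.\tag{7}$$

Let $z_0=1$, $z_1=\theta$ and $z_{k+1}=z_k^2$ for $1\le k<m$, where $m\ge1$ is arbitrary. Set

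$$\gamma=z_m^2,\qquad\tau=\exp(-r\gamma^{-1/4}/4),\qquad p=\theta^2q\eta/8.$$

For $k=0,\dots,m$, point $k$ has $c=1$, $a=z_k$, $u=z_k^2$ and unnormalized mass $z_k$. One further point has $c=-1$, $a=1$, $u=-\gamma$ and mass $p$.

The classifier $u$ has margin $\gamma$, and $\sum_kz_k\le2$. No function of $a$ distinguishes the last point from point $0$, so any such function has error at least $\epsilon=p/3$.

The weak learner returns the better of $\pm a$ whenever this is $\tau$-accurate, and returns $u$ otherwise. It suffices to show that it never returns $u$ at $f=\beta a$. Since $z\mapsto w(\beta z)$ is again log-concave, we may assume that $\beta=1$.

Let $A$ and $U$ be the edges of $a$ and $u$, and let $W$ be the total weight, all computed with unnormalized masses. For $0\le\sigma\le1$, equation (1) gives

$$U-\sigma A\le\sum_{k=0}^mz_k^2(z_k-\sigma)\psi(z_k)+2p\,w(-1).\tag{8}$$

We find $\sigma$ for which the right side is at most $\tau W$. This gives $U\le|A|+\tau W$, as required.

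Call $k$ *flat* if $w(-z_k)\le e^rw(z_k)$. In that case $\psi(z_k)\ge q\,w(z_k)\ge0$. We use two consequences of log-concavity:

1. On any closed interval, $w$ is at least the smaller of its two endpoint values.
2. If $x>0$ and $w(-x)>e^rw(x)$, then $w(z)\le w(x)\exp(-r(z-x)/(2x))$ for all $z\ge x$.

The second follows by comparing slopes of $\ln w$ when $w(x)>0$, and from the first when $w(x)=0$.

*Case 1: some $j\ge1$ is not flat.* Take the largest such $j$, and set $\sigma=z_j$. For $k<j$ we have $z_k\ge z_j^{1/2}$, so property 2 gives $w(z_k)\le\xi(z_j)w(z_j)$. Keeping the negative part of $\psi(z_0)$, the terms of (8) with $k<j$ sum to at most

$$2\xi(z_j)w(z_j)-\tfrac\eta2w(-1).$$

The negative part absorbs $2p\,w(-1)$. The terms with $k\ge j$ are nonpositive.

If $j<m$, property 1 gives $w(z_{j+1})\ge w(z_j)$. The term $k=j+1$ is then at most $-\frac q2z_j^5w(z_j)$, and (7) makes the right side of (8) nonpositive.

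If $j=m$, then $W\ge z_mw(z_m)/2$, and (7) gives $2\xi(z_m)w(z_m)\le\tau W$.

*Case 2: every $k\ge1$ is flat, and $w(1)\le\frac\eta2w(-1)$.* Set $\sigma=\theta$. The term $k=0$ is at most $-\frac\eta4w(-1)\le-2p\,w(-1)$. The other terms of the sum are nonpositive.

*Case 3: every $k\ge1$ is flat, and $w(1)>\frac\eta2w(-1)$.* Set $\sigma=1$. Property 1 gives $w(\theta)\ge\frac\eta2w(-1)$. The term $k=1$ is therefore at most $-\frac14\theta^2q\eta\,w(-1)=-2p\,w(-1)$. The other terms of the sum are nonpositive.

This proves the theorem with $b=r/4$. □
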